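# Iterate Convergence, Exact Rates, and Least-Norm Selection for the Scaled Projected Reduced-Gradient Method on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the scaled projected reduced-gradient method of Bomze and Tseng, which on the unit simplex includes the iteration of Nash's map. For every real analytic objective on the simplex, with stepsizes bounded away from 0 and ∞ that pass a strengthened Armijo test, the iterates converge to one stationary point along a path of finite length. If an eventually positive component tends to zero, the objective error has exact order $1/k$, and we find its constant. The Kurdyka–Łojasiewicz argument fails in this case, and we prove instead a one-sided analogue of Thom's gradient conjecture at infinity. For a concave objective with Lipschitz gradient and a nonzero multiplier, short steps from any positive point lead to the optimal solution of least norm. On a product of two simplices the iterates can fail to converge for a polynomial objective. On degenerate polytopes, cluster points remain stationary if the start is positive and the Armijo steps stop short of the boundary.

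**Key words.** Linearly constrained optimization, reduced gradient, Nash's map, convergence of iterates, gradient conjecture, least-norm solution, degeneracy.

## 1 Introduction

We are concerned with the problem

$$\max_{x\in X} f(x),\qquad X:=\{x\in\Re^n \mid Ax=b,\ x\ge 0\},\tag{1}$$

with $f$ continuously differentiable. Extending work of Bomze [6], Tseng [22] introduced for (1) the scaled projected reduced-gradient (SPRG) method. When $X$ is the unit simplex $\{x\ge0\mid e^Tx=1\}$, where $e$ is the vector of 1s, the method computes

$$r(x)=\nabla f(x)-(x^T\nabla f(x))\,e,\qquad p(x)=r(x)^+,\qquad d(x)=p(x)-(e^Tp(x))\,x\tag{2}$$

and sets

$$x^{k+1}=x^k+\alpha_k d(x^k).\tag{3}$$

This direction has a long history in game theory. The equation $\dot x=d(x)$ is the Brown–von Neumann–Nash dynamics [7, 13] for the potential $f$. The stepsize $\alpha_k=\gamma/(1+\gamma e^Tp(x^k))$ turns (3) into the iteration of Nash's map [20],

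$$x\mapsto \frac{x+\gamma p(x)}{1+\gamma e^Tp(x)}.\tag{4}$$

Cluster points are known to be stationary [6, 13, 22]. Tseng also bounded the objective error by a negative power of $k$ under an error bound assumption. He asked whether the rate is in fact linear, and whether his primal nondegeneracy assumption for general $X$ is needed. These results leave open whether $\{x^k\}$ converges, and to which point, when stationary points are not isolated. That is the usual situation when a polytope is given by its vertices and $f(x)=g(Vx)$.

For several other simple methods, convergence of the iterates is known. It holds for quadratic $f$ under the replicator dynamics [18] and some related affine-scaling methods [23]. It holds for semialgebraic or analytic $f$ under gradient projection [3], entropic mirror descent [8], and continuous-time Euclidean follow-the-regularized-leader [2]. It also holds for alternating regret matching in finite potential games [17]. It can fail for the Frank–Wolfe method [5].

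The general results just cited rest on an inequality of Kurdyka–Łojasiewicz type with exponent less than 1. For the SPRG method the exponent at a boundary limit is 1. Indeed, the natural bound $\sum_k\alpha_k\|p(x^k)\|$ on the path length is then infinite, so convergence must come from cancellation within $d(x)$.

Our results are as follows.

1. Let $X$ be the simplex and $f$ be analytic, or more generally tame with Lipschitz gradient. Under the stepsize conditions (5) below, $\{x^k\}$ has finite length and a stationary limit $\bar x$. If an eventually positive component tends to zero, then $f(\bar x)-f(x^k)\sim\|\bar x\|^2/(l^2\sum_{i<k}\alpha_i)$ for some $l\ge1$ (Theorem 1). For these stepsizes the rate is therefore not linear in general.
2. Let $X$ be the simplex and $f$ be concave with Lipschitz gradient, not necessarily tame. If some nonnegativity constraint has a nonzero multiplier, then short steps from any positive point converge to the least-norm optimal solution (Theorem 2).
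3. Convergence can fail for a cubic on the simplex if the stepsizes are unbounded. It can also fail for a polynomial on a product of two simplices, however small the stepsizes are (Section 6).
4. For Tseng's affine-scaling-like direction with $\theta=1$, cluster points are stationary without nondegeneracy, provided the start is positive and the Armijo steps stop short of the boundary (Theorem 4).

The first result is the main one. We lift the iterates to a componentwise nondecreasing sequence $z^k$ whose direction is $x^k$. This sequence follows the positive part of a gradient, typically to infinity, so the question is whether it has a limiting direction.

For true gradient trajectories this is Thom's conjecture. It was proved by Kurdyka, Mostowski and Parusiński [16], and at infinity by Grandjean [11] and by Do, Jentzen and Kuckuck [9]. We borrow the form of our control function from [16]. Those theorems do not apply here, because the components of $z^k$ can freeze and restart, and the finite set of characteristic exponents of [16] becomes a continuum. Our substitute comes from the fact that a definable curve approaching $\lim z^k$ from below is itself componentwise nondecreasing.

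Throughout, $\|\cdot\|$ is the Euclidean norm, $y^\pm=\max\{0,\pm y\}$ componentwise, and $p^k=p(x^k)$. Given $x$, we write $y_\perp$ for the component of $y$ orthogonal to $x$. The letters $c,C$ denote positive constants that may change between occurrences. We use the following assumptions.

**Assumption 1** *$X$ is the unit simplex, and $\nabla f$ is Lipschitz continuous on $X$ with constant $L>0$.*

**Assumption 2** *The restrictions of $f$ and $\nabla f$ to $X$ are definable in $\Re_{\rm an}^{\Re}$, the real field with restricted analytic functions and real powers.*

Assumption 2 is what we mean by tame. It holds if $f$ is real analytic near $X$ or is semialgebraic.

## 2 Stepsize rules and a monotone lifting

Assumption 1 is in force in Sections 2–5. We require, for some constants $0<\underline\alpha\le\hat\alpha$ and $0<\sigma<1$,

$$\underline\alpha\le\alpha_k\le\hat\alpha,\qquad x^{k+1}\in X,\qquad f(x^{k+1})-f(x^k)\ge\alpha_k\left(\|p^k\|^2-(1-\sigma)\|p^k_\perp\|^2\right).\tag{5}$$

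With $p^k$ in place of $p^k_\perp$, the last condition would be the ordinary Armijo test.

**Lemma 1** *Let $x\in X$, and abbreviate $r(x),p(x),d(x)$ as $r,p,d$.*

**(a)** *$x^Tr=0$ and $\nabla f(x)^Td=\|p\|^2$. The point $x$ is stationary if and only if $p=0$.*

**(b)** *$\|(I-xe^T)y\|\le\sqrt n\,\|y_\perp\|$ for all $y$. In particular, $\|d\|\le\sqrt n\,\|p_\perp\|$.*

**(c)** *Every $\alpha\le 1/e^Tp$ is feasible, and every feasible $\alpha\le 2(1-\sigma)/(nL)$ passes the test in (5).*

**Proof.** Part (a) follows directly from (2); see [22, Lemma 1]. For (b), note that $(I-xe^T)x=0$ and

$$\|(I-xe^T)y_\perp\|^2=\|y_\perp\|^2+\|x\|^2(e_\perp^Ty_\perp)^2\le n\|x\|^2\|y_\perp\|^2,$$

because $\|e_\perp\|^2=n-\|x\|^{-2}$. Also $\|x\|\le1$. For (c), use $x+\alpha d=(1-\alpha e^Tp)x+\alpha p$, the inequality $f(x+\alpha d)-f(x)\ge\alpha\|p\|^2-L\alpha^2\|d\|^2/2$, and (b). ■

Thus (5) is met by backtracking from $\min\{\hat\alpha,1/e^Tp^k\}$, for any $\hat\alpha$ and without knowledge of $L$. It is also met by all feasible stepsizes in $[\underline\alpha,\hat\alpha]$ when $\hat\alpha<2/(nL)$, with $\sigma=1-nL\hat\alpha/2$. This covers Nash's map (4) with $\gamma<2/(nL)$, and the Armijo rule of [22] with its trial stepsize capped at such an $\hat\alpha$.

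By (5),

$$f(x^{k+1})-f(x^k)\ge\sigma\alpha_k\|p^k\|^2.\tag{6}$$

Hence $\sum_k\|p^k\|^2<\infty$, every cluster point is stationary, and $\alpha_ke^Tp^k\to0$.

Suppose that $\alpha_ke^Tp^k<1$ for all $k$, which can be arranged by discarding finitely many iterates. Define

$$\zeta_0=1,\qquad \zeta_{k+1}=\frac{\zeta_k}{1-\alpha_ke^Tp^k},\qquad z^k=\zeta_kx^k.$$

Then (3) becomes

$$z^{k+1}=z^k+\alpha_k\zeta_{k+1}p^k.\tag{7}$$

The sequence $\{z^k\}$ is componentwise nondecreasing. It is bounded if and only if $\sum_k\alpha_k\|p^k\|<\infty$. It resembles the vector of cumulative regrets in regret matching [17], except that only positive regrets are added.

## 3 Inequalities at infinity

In this section Assumption 2 holds. The structure $\Re_{\rm an}^{\Re}$ is o-minimal and polynomially bounded [19]. We need three standard consequences [10, 15]. A dot denotes the derivative $R\,d/dR$.

**(F1)** A definable function $\varphi(R)$ either vanishes for all large $R$, or is eventually $C^1$ with $\varphi\sim a_0R^a$ and $\dot\varphi/\varphi\to a$ for some $a_0\ne0$ and $a\in\Re$. It is eventually monotone, and $\dot\varphi\to0$ if $\varphi$ has a finite limit.

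**(F2)** (Curve selection.) Suppose a definable map on a definable set $V$ has a limit, possibly with infinite components, along a sequence in $V$ with $\|z\|\to\infty$. Then it has the same limit along a definable curve $z(R)\in V$ with $\|z(R)\|=R\to\infty$.

**(F3)** (Łojasiewicz inequality on the relative interior of $X$.) For each $\bar v\in\Re$ there exist $c>0$ and $\vartheta\in(1/2,1)$ such that $\|r(x)\|\ge c(\bar v-f(x))^\vartheta$ whenever $0<x\in X$ and $\bar v-f(x)$ is positive and small enough.

Fix $\bar v\in\Re$, a vector $z^0>0$, and $z^\infty\in(0,\infty]^n$ with $z^\infty\ge z^0$ and at least one infinite component. For $z>0$, put

$$x=z/e^Tz,\qquad R=\|z\|,\qquad \Delta=\bar v-f(x).$$

Let $\Omega:=\{z\in\Re^n\mid z^0\le z\le z^\infty,\ \Delta>0\}$. On $\Omega$ define

$$\mu=\frac{x^Tp(x)}{\Delta},\qquad \nu=\frac{\|x\|\,\|p(x)_\perp\|}{\Delta},\qquad w_j=\frac{x_jr(x)_j^-}{\Delta}.\tag{8}$$

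These functions are definable and nonnegative, and $\sum_jw_j=\mu$ because $x^Tr(x)=0$. The quantities $\mu$ and $\nu$ measure the radial and angular parts of the step (7).

In the setting of [16], the analogue of $\mu$ has finitely many limit values when $\nu$ is bounded. This fails here. For $\Delta=x_1+x_2^2$ and $n=3$, every number in $(1,2)$ is a limit of $\mu$ along a curve $x_1=cx_2^2$. The next lemma shows that a one-sided bound survives.

**Lemma 2** *Let $z(R)$ be a definable curve in $\Omega$ with $\|z(R)\|=R\to\infty$.*

**(a)** *Along the curve,*
$$-\frac{\dot\Delta}{\Delta}+\sum_jw_j\frac{\dot z_j}{z_j}=\mu+o(1)\,\nu.\tag{9}$$

**(b)** *If $\mu$ and $\nu$ are bounded and $\Delta\sim cR^{-q}$ with $q>0$, then $\lim\mu\ge\max\{1,q\}$.*

**Proof.** (a). The gradient of $\Delta$ with respect to $z$ is $-r(x)/e^Tz$. Therefore

$$-\dot\Delta=\frac{p(x)^T\dot z}{e^Tz}-\sum_jx_jr(x)_j^-\,\frac{\dot z_j}{z_j}.$$

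Let $u=z/R=x/\|x\|$. Then $\dot z=R(u+\dot u)$, where $\dot u\perp x$, and $\dot u\to0$ by (F1). Since $R/e^Tz=\|x\|$, the first term equals $x^Tp(x)+\|x\|\,p(x)_\perp^T\dot u$. Dividing by $\Delta$ gives (9).

(b). Since $z_j^0\le z_j\le R$, we have $\dot z_j/z_j\to a_j\in[0,1]$. Let $\bar w_j=\lim w_j$. Then (9) yields

$$q=\sum_j\bar w_j(1-a_j)\le\lim\mu.$$

If $\bar w_j>0$, then $x_j\ge c\Delta$ because $r$ is bounded. As $x_j$ has order $R^{a_j-1}$, this means $1-a_j\le q$. Hence $q\le q\lim\mu$, so $\lim\mu\ge1$. ■

**Lemma 3** *For any $q\ge0$ and $\kappa>0$, and every sufficiently small $\delta>0$, the following hold for all $z\in\Omega$ with $R$ sufficiently large.*

**(a)** *If $\Delta R^q\le\delta$, then $\mu+\kappa\nu^2\ge q+\delta$.*

**(b)** *If $\Delta R^q\le R^\delta$, then $\mu+\kappa\nu^2\ge q-R^{-\delta}$.*

**Proof.** Each statement stays true when $\delta$ is decreased, so it suffices to find one $\delta$ for each.

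(a). If there is none, (F2) gives a curve along which $\Delta R^q\to0$ and $(\mu+\kappa\nu^2-q)^+\to0$. Then $\mu$ and $\nu$ are bounded, and $\Delta\sim cR^{-q'}$ with $q'>q$. Lemma 2(b) gives $\lim\mu>q$, a contradiction.

(b). The case $q=0$ is trivial, so let $q>0$. The following device is close to [1, Theorem 3.6]. Put

$$\chi=\min\left\{(q-\mu-\kappa\nu^2)^+,\ \frac1{\Delta R^q}\right\}.$$

Suppose $\chi$ had a positive limit along a curve. Then $\mu$ and $\nu$ would be bounded, $\lim\mu<q$, and $\Delta=O(R^{-q})$, contrary to Lemma 2(b). By (F2), the supremum of $\chi$ over $\{z\in\Omega\mid\|z\|=R\}$ therefore tends to 0. By (F1) it is eventually at most $R^{-2\delta}$ for some $\delta>0$. When $\Delta R^q\le R^\delta$, the second entry of the minimum exceeds $R^{-2\delta}$, so the first does not. ■

The next lemma takes the place of the Kurdyka–Łojasiewicz inequality. It is where the upper bound $z\le z^\infty$ is used. Given $l>0$ and $K>0$, define

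$$\tau=\frac{\Delta R^l}{K}-1,\qquad S=\nu+\sqrt{(\mu-l)^+}.$$

**Lemma 4** *There exist a neighborhood $U$ of $z^\infty$ in $[0,\infty]^n$ and scalars $\epsilon>0$, $\vartheta\in[1/2,1)$ such that*

$$S\ge\tau^{\vartheta}\qquad\text{whenever } z\in\Omega\cap U,\quad 1/R\le\tau\le\epsilon.$$

**Proof.** Along any definable curve in $\Omega$ we have $\dot\tau=(1+\tau)(\dot\Delta/\Delta+l)$. Thus (9) gives

$$-\frac{\dot\tau}{1+\tau}+\sum_jw_j\frac{\dot z_j}{z_j}\le S^2+o(1)\,S.\tag{10}$$

If $\tau>0$ and $\tau\to0$ along the curve, then by (F1) the first term is eventually at least $c\tau$.

Let $\eta_j=z_j^\infty-z_j$ if $z_j^\infty<\infty$, and $\eta_j=1$ otherwise. We first claim that, for some box neighborhood $U$ of $z^\infty$ and some $\epsilon>0$,

$$\sum_jw_j\eta_j\le S\qquad\text{whenever } z\in\Omega\cap U,\quad 0<\tau\le\epsilon,\quad S\le\epsilon.\tag{11}$$

If not, (F2) gives a curve with $z\to z^\infty$, $0<\tau\to0$, $S\to0$, and $\sum_jw_j\eta_j>S$. On this curve, $\dot z_j/z_j\ge c\eta_j$ eventually, for every $j$. Indeed, if $z_j^\infty=\infty$, then $z_j$ grows like a positive power of $R$. Otherwise $\eta_j$ is identically zero or decays like a negative power of $R$. So (10) gives

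$$cS<c\sum_jw_j\eta_j\le o(1)\,S,$$

which is impossible. This proves (11).

Now let $V=\{z\in\Omega\cap U\mid 1/R\le\tau\le\epsilon\}$. We claim that $S/\tau\to\infty$ as $\tau\to0$ in $V$. If not, then since $R\ge1/\tau$, (F2) gives a curve in $V$ with $\tau\to0$ and $S=O(\tau)$.

This curve need not tend to $z^\infty$, so some of its components may decrease. Let $z_j$ be eventually strictly decreasing. It has a positive limit, so $\dot z_j/z_j\to0$. Also $\eta_j$ is bounded away from zero, so $w_j=O(S)$ by (11). Hence the negative terms in the sum in (10) are $o(1)S$. Then (10) gives $c\tau\le S^2+o(1)S=o(\tau)$, a contradiction.

The infimum of $S/\tau$ over a level set of $\tau$ in $V$ is a definable function of $\tau$, and we have shown that it tends to $\infty$ as $\tau\to0$. By (F1) it exceeds a negative power of $\tau$ for small $\tau$. Decreasing $\epsilon$ completes the proof. ■

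## 4 Convergence of the iterates and exact rate

We can now prove the main result. Let $t_k:=\sum_{i<k}\alpha_i$, which under (5) lies between $\underline\alpha k$ and $\hat\alpha k$.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold. Let $\{x^k\}$ be generated by (2), (3) from any $x^0\in X$, with stepsizes satisfying (5). Then*

$$\sum_k\|x^{k+1}-x^k\|<\infty,$$

*and $\{x^k\}$ converges to a stationary point $\bar x$. The set $J=\{j\mid x_j^k>0\}$ is the same for all large $k$, and one of the following holds.*

**(a)** *$\bar x_j>0$ for all $j\in J$, and $f(\bar x)-f(x^k)=O(k^{-1-\epsilon})$ for some $\epsilon>0$.*

**(b)** *$\bar x_j=0$ for some $j\in J$, and there is a scalar $l\ge1$ such that*
$$\lim_{k\to\infty}t_k\left(f(\bar x)-f(x^k)\right)=\frac{\|\bar x\|^2}{l^2}.$$
*Moreover, $l=1$ if $r(\bar x)_j<0$ for some $j\in J$.*

**Proof.** Cluster points are stationary by Section 2. Discard finitely many iterates so that $\alpha_ke^Tp^k\le1/2$ for all $k$. By (7) the support of $x^k$ is then nondecreasing, so we may also assume that it equals $J$ for all $k$. It follows that $p_j^k=0$ for $j\notin J$, and the iterates are those of the method on the face with support $J$. We may therefore assume that $x^k>0$.

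If some $p^k=0$, the sequence is eventually constant and (a) holds. Otherwise let $\bar v=\lim f(x^k)$, so that $\Delta_k:=\bar v-f(x^k)>0$. Put $\varepsilon_k=\Delta_k-\Delta_{k+1}$.

Since $2\|p(x)\|\ge2x^Tp(x)=\sum_jx_j|r(x)_j|$, (F3) gives

$$\|p^k\|\ge c\,\big(\min_jx_j^k\big)\,\Delta_k^{\vartheta}\tag{12}$$

for large $k$. We will also use the following observation.

(∗) *If $\|p^k\|\ge c\Delta_k^{\vartheta'}$ for some $\vartheta'\in(0,1)$ and all large $k$, then $\{z^k\}$ is bounded.*

Indeed, (6) then gives $\alpha_k\|p^k\|\le C\varepsilon_k\Delta_k^{-\vartheta'}\le C(\Delta_k^{1-\vartheta'}-\Delta_{k+1}^{1-\vartheta'})$.

Suppose first that $\{z^k\}$ is bounded. Then $\sum_k\alpha_k\|p^k\|<\infty$, so the length is finite, and $\bar x>0$. By (6) and (12), $\Delta_k-\Delta_{k+1}\ge c\Delta_k^{2\vartheta}$. Hence $\Delta_k=O(k^{-1/(2\vartheta-1)})$, and (a) holds.

From now on suppose that $R_k:=\|z^k\|\to\infty$. We apply Section 3 with $z^\infty=\lim z^k$, noting that $z^k\in\Omega$. A subscript $k$ denotes evaluation at $z^k$. Put $\rho_k=\log R_k$ and $h_k=\alpha_k\Delta_k/\|x^k\|^2$. Then

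$$\log\Delta_{k+1}-\log\Delta_k\le-h_k(\mu_k^2+\sigma\nu_k^2),\tag{13}$$
$$|\rho_{k+1}-\rho_k-h_k\mu_k|\le C\varepsilon_k,\tag{14}$$
$$\|x^{k+1}-x^k\|\le\sqrt n\,h_k\nu_k.\tag{15}$$

Here (13) follows from (5) and (8), and (15) from Lemma 1(b). For (14), note that (7) gives

$$\rho_{k+1}-\rho_k=\alpha_k\frac{(x^k)^Tp^k}{\|x^k\|^2}+O(\alpha_k^2\|p^k\|^2),$$

and use (6) and $\alpha_k\le\hat\alpha$. In particular, $0\le\rho_{k+1}-\rho_k\to0$.

For $q\ge0$ let $D_q=\mu(\mu-q)+\sigma\nu^2$. Combining (13) and (14),

$$\log(\Delta_{k+1}R_{k+1}^q)-\log(\Delta_kR_k^q)\le-h_kD_q(z^k)+Cq\,\varepsilon_k.\tag{16}$$

*Step 1: the exponent $l$.* We claim that if $q\ge0$ and $\liminf\Delta_kR_k^q=0$, then $\{\Delta_kR_k^{q+\delta}\}$ is bounded for some $\delta>0$.

Take $\delta\le1$ from Lemma 3(a) with $\kappa=\sigma/(q+1)$. Let $k$ be large and $\Delta_kR_k^q\le\delta$. Then either $\mu_k\ge q+\delta$, or

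$$\mu_k(q+\delta-\mu_k)\le(q+1)\kappa\nu_k^2=\sigma\nu_k^2.$$

In both cases $D_q(z^k)\ge D_{q+\delta}(z^k)\ge0$. Choose a large $k_0$ with $\Delta_{k_0}R_{k_0}^q\exp(Cq\Delta_{k_0})\le\delta$. By (16) and induction, $\Delta_kR_k^q\le\delta$ for all $k\ge k_0$. Now (16) with $q+\delta$ in place of $q$ proves the claim.

Define

$$l:=\sup\{q\ge0\mid\liminf\Delta_kR_k^q=0\}.$$

The claim with $q=0$ gives $l>0$. It also shows that $\Delta_kR_k^q\to0$ for every $q\in[0,l)$.

If $l=\infty$, then for every $q>0$ we have $\min_jx_j^k\ge c/R_k\ge c\Delta_k^{1/q}$ for large $k$. Then (12) and (∗) contradict $R_k\to\infty$. Thus $l<\infty$, and the claim with $q=l$ shows that $\liminf\Delta_kR_k^l>0$.

*Step 2: a control function.* Take $\delta\le\min\{1,l\}$ from Lemma 3(b) with $q=l$ and $\kappa=\sigma/(2l+2)$. By Step 1, $\Delta_kR_k^l\le R_k^\delta$ for large $k$. Hence

$$(l-\mu_k)^+\le\kappa\nu_k^2+R_k^{-\delta}.\tag{17}$$

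With $S$ as in Lemma 4, it follows that for large $k$

$$D_l(z^k)+2\mu_kR_k^{-\delta}\ge c\,(S_k^2+R_k^{-\delta}).\tag{18}$$

Indeed, if $\mu_k\ge l$, the left side is at least $l(\mu_k-l)+\sigma\nu_k^2+2lR_k^{-\delta}$. If $\mu_k<l$, then $S_k=\nu_k$, and by (17) the left side is at least $\sigma\nu_k^2/2+\mu_kR_k^{-\delta}$. This suffices, because (17) also gives $\mu_k+\kappa\nu_k^2\ge l/2$ for large $k$.

By (14), for large $k$,

$$R_k^{-\delta}-R_{k+1}^{-\delta}\ge\frac\delta2R_k^{-\delta}(\rho_{k+1}-\rho_k)\ge\frac\delta2h_k\mu_kR_k^{-\delta}-C\varepsilon_k.$$

Let

$$G_k=\log(\Delta_kR_k^l)+\frac4\delta R_k^{-\delta}+C'\Delta_k,$$

with $C'$ large enough to absorb the terms in $\varepsilon_k$. Then (16) and (18) yield

$$G_k-G_{k+1}\ge c\,h_k(S_k^2+R_k^{-\delta})\tag{19}$$

for large $k$. By Step 1, $G_k$ is bounded below. Hence $\Delta_kR_k^l\to K$ for some $K\in(0,\infty)$, and

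$$\sum_kh_k(S_k^2+R_k^{-\delta})<\infty.\tag{20}$$

*Step 3: finite length.* Let $g_k=G_k-\log K$, which eventually decreases strictly to 0. Apply Lemma 4 with these $l$ and $K$, and now let $\vartheta$ denote its exponent. Since $z^k\to z^\infty$ and $\tau_k\to0$, we have

$$(\tau_k^+)^{2\vartheta}\le S_k^2+R_k^{-1}$$

for large $k$. (When $\tau_k<1/R_k$, this holds because $2\vartheta\ge1$.) Since $\Delta_k=O(R_k^{-l})$, we also have $g_k\le\tau_k^++CR_k^{-\delta}$. Therefore $g_k^{2\vartheta}\le C(S_k^2+R_k^{-\delta})$, and (19) gives

$$g_k-g_{k+1}\ge c\,h_kS_k\,g_k^{\vartheta}.$$

By the concavity of $s\mapsto s^{1-\vartheta}$ and (15),

$$g_k^{1-\vartheta}-g_{k+1}^{1-\vartheta}\ge c\,h_k\nu_k\ge c\,\|x^{k+1}-x^k\|.$$

So the length is finite and $x^k\to\bar x$. Some component of $\bar x$ vanishes, since otherwise (12) and (∗) would make $\{z^k\}$ bounded.

*Step 4: the rate.* By (17) and the definition of $S$, we have $|\mu_k-l|\le S_k^2+R_k^{-\delta}$. With (14) and (20) this gives

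$$lh_k=\rho_{k+1}-\rho_k+\xi_k,\qquad\sum_k|\xi_k|<\infty.$$

Now $R_k^l(\rho_{k+1}-\rho_k)\sim(R_{k+1}^l-R_k^l)/l$, and $\sum_{i<k}\xi_iR_i^l=o(R_k^l)$ by Kronecker's lemma. Hence $\sum_{i<k}h_iR_i^l\sim R_k^l/l^2$. Since $\alpha_i=h_i\|x^i\|^2/\Delta_i\sim h_iR_i^l\|\bar x\|^2/K$, we obtain

$$t_k\sim\frac{\|\bar x\|^2R_k^l}{Kl^2}\sim\frac{\|\bar x\|^2}{l^2\Delta_k}.$$

Finally, $\sum_kh_k=\infty$ because $\rho_k\to\infty$. So (20) gives a subsequence along which $\mu_k\to l$ and $\nu_k\to0$. By (F2) and Lemma 2(b), $l\ge1$. If $r(\bar x)_j<0$, then

$$\mu_k\ge\frac{x_j^k\,r(x^k)_j^-}{\Delta_k}\ge cR_k^{l-1}$$

for large $k$, so the same subsequence shows that $l\le1$. ■

For Nash's map (4) with $\gamma<2/(nL)$ and $x^0>0$, the set $J$ contains every index and $t_k\sim\gamma k$. If some nonnegativity constraint has a nonzero multiplier at $\bar x$, the error is therefore asymptotic to $\|\bar x\|^2/(\gamma k)$. This depends on $f$ only through $\bar x$. Values $l>1$ do occur: for $n=2$ and $f(x)=-x_2^2$, one finds $l=2$.

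## 5 Least-norm selection for concave objectives

The function $\Delta R^l$ used above involves the Euclidean norm, which suggests that the method favors points of small norm. For concave $f$ this is so in a precise sense, and neither Assumption 2 nor an error bound is needed.

The term $-(e^Tp)x$ in (2) acts like the anchor in Halpern's iteration [12], although the method contains no regularization parameter. Our proof uses a discrete, rescaled form of the Lyapunov function $\|p\|^2$ of [7, 13].

**Theorem 2** *Suppose that Assumption 1 holds and $f$ is concave on $X$. Let $x^*$ be the optimal solution of least Euclidean norm, and suppose that $r(x^*)\ne0$. Let $\{x^k\}$ be generated by (2), (3) with*

$$0<x^0\in X,\qquad 0<\underline\alpha\le\alpha_k\le\hat\alpha<\frac2{nL},\qquad\alpha_ke^Tp^k<1.$$

*Then $x^k\to x^*$ and $t_k(f(x^*)-f(x^k))\to\|x^*\|^2$.*

**Proof.** The stepsizes satisfy (5), so $\sum_k\|p^k\|^2<\infty$. Let $\Delta_k=f(x^*)-f(x^k)$. We have $r(x^*)\le0$, $r(x^*)\neq 0$, and $x^k\ge x^0/\zeta_k$. Hence concavity gives

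$$\frac c{\zeta_k}\le-r(x^*)^Tx^k\le\Delta_k\le r(x^k)^Tx^*\le\|x^*\|\,\|p^k\|.\tag{21}$$

We first show that $\zeta_k\|p^k\|$ converges. Fix $k$, and write $p=p^k$, $\alpha=\alpha_k$, $\phi=e^Tp$. Let $v$ be the orthogonal projection of $\nabla f(x^{k+1})-\nabla f(x^k)$ onto $e^\perp$, and let $B_k=-v^T(x^{k+1}-x^k)$.

Then $\|v\|^2\le LB_k$, which is the Baillon–Haddad inequality [4]. It holds on the relative interior of $X$ because, after mollification, $v$ is the image of $x^{k+1}-x^k$ under an averaged Hessian with eigenvalues in $[-L,0]$.

Put $y=(I-e(x^{k+1})^T)v$. By (2) and Lemma 1,

$$r(x^{k+1})=r(x^k)+y-\alpha\|p\|^2e,\qquad\|y\|^2\le nLB_k.$$

Since $p-\phi x^{k+1}=(1-\alpha\phi)d(x^k)$, we also have $p^Ty=-(1-\alpha\phi)B_k/\alpha$. Using $r(x^k)\le p$, we obtain

$$\begin{aligned}\|p^{k+1}\|^2&\le\big\|p+y-\alpha\|p\|^2e\big\|^2\\&\le(1-2\alpha\phi)\|p\|^2-\left(\frac{2(1-\alpha\phi)}{\hat\alpha}-nL\right)B_k+C\|p\|^2\sqrt{B_k}+C\|p\|^4\\&\le\left((1-\alpha\phi)^2+C\|p\|^2\right)\|p\|^2-cB_k\end{aligned}$$

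for large $k$, where the last step uses $\hat\alpha<2/(nL)$ and $\phi\to0$. Multiplying by $\zeta_{k+1}^2$,

$$\zeta_{k+1}^2\|p^{k+1}\|^2\le(1+C\|p^k\|^2)\,\zeta_k^2\|p^k\|^2-c\,\zeta_k^2B_k.$$

Hence $\zeta_k\|p^k\|$ converges to some $\kappa$, which is positive by (21), and $\sum_k\zeta_k^2B_k<\infty$. In particular, $B_k=o(\|p^k\|^2)$. By concavity, $\Delta_k-\Delta_{k+1}$ lies between $\alpha_k\|p^k\|^2-B_k$ and $\alpha_k\|p^k\|^2$, so

$$\Delta_k-\Delta_{k+1}\sim\alpha_k\|p^k\|^2.\tag{22}$$

From (21) and (22), $1/\Delta_{k+1}-1/\Delta_k\ge(1-o(1))\alpha_k/\|x^*\|^2$. Thus

$$\limsup t_k\Delta_k\le\|x^*\|^2.\tag{23}$$

In the other direction, (7) gives $\zeta_k\|x^k\|=\|z^k\|\le(\kappa+o(1))t_k$. Hence $\|p^k\|\ge(1-o(1))\|x^k\|/t_k$, and summing (22) yields

$$t_k\Delta_k\ge(1-o(1))\sum_{i\ge k}\frac{t_k\alpha_i}{t_i^2}\,\|x^i\|^2.\tag{24}$$

The weights $t_k\alpha_i/t_i^2$ have sum tending to 1. Cluster points are optimal, so $\liminf\|x^i\|\ge\|x^*\|$. With (23), this proves that $t_k\Delta_k\to\|x^*\|^2$.

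It remains to show that $\|x^k\|\to\|x^*\|$. We have $\zeta_{k+1}-\zeta_k=\alpha_k\zeta_{k+1}e^Tp^k\ge c\alpha_k$. Hence $\|p^k\|=O(1/t_k)$ and $\|x^{k+1}-x^k\|\le C\alpha_k/t_k$.

Suppose that $\|x^k\|\ge\|x^*\|+2\epsilon$ for infinitely many $k$. For such $k$ we have $\|x^i\|\ge\|x^*\|+\epsilon$ whenever $t_k\le t_i\le(1+\epsilon/C)t_k$. The total weight of these indices in (24) is bounded away from zero, which contradicts (23). So every cluster point is an optimal solution of norm $\|x^*\|$, and hence equals $x^*$. ■

The condition $r(x^*)\ne0$ cannot simply be dropped, as a constant $f$ shows.

## 6 Two counterexamples

### 6.1 Unbounded stepsizes

The upper bound on the stepsizes in Theorem 1 is needed. Let $n=3$ and

$$f(x)=-x_3\left(1+3(x_1-x_2)^2\right),\qquad x^0=(1/2,\,1/6,\,1/3)^T.$$

At a point with $x_1-x_2=1/3$ and $0<x_3\le1/3$, we have $r(x)=(0,\,4x_3,\,2x_3-4/3)^T$. The direction $d(x)$ points to the vertex $(0,1,0)^T$, and the largest feasible stepsize is $1/(4x_3)$.

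Half of this stepsize halves $x_3$, changes $x_1-x_2$ to $-1/3$, and increases $f$ by $2x_3/3$. Since $x_2^2/\|x\|^2\le1/5$, this step passes the test in (5) for $\sigma\le1/6$, and hence also the Armijo test. By symmetry, the Armijo rule of [22] with $s=1/2$ and $\sigma=0.1$ produces $x_1^k-x_2^k=(-1)^k/3$ for all $k$.

### 6.2 A product of two simplices

On a product of simplices, the SPRG method applies (2) to each block, with a common stepsize [22, Section 2.3]. Each block then has its own lifting, and the conclusion of Theorem 1 fails.

**Theorem 3** *There is a polynomial $f$ on the product $X$ of two unit simplices in $\Re^3$ with the following property. For any $0<\underline\alpha\le\hat\alpha$, there is a nonempty relatively open set of starting points from which, for all stepsizes in $[\underline\alpha,\hat\alpha]$, the SPRG iterates are feasible, $f(x^k)\to\max_Xf$, and $\{x^k\}$ does not converge.*

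**Proof.** Write block $i\in\{1,2\}$ as $(x_{i1},x_{i2},x_{i3})$. Put $u_i=(x_{i1}-x_{i2})/2$, $y_i=x_{i3}$, and $q_i=\frac12+2u_i^2$. Define

$$\pi_{1},\pi_2=1\pm u_1u_2+\tfrac12u_1^2u_2^2-u_1u_2(u_1^2-u_2^2),$$

which are positive on $X$. In polar coordinates $u=\varrho(\cos\psi,\sin\psi)$,

$$\log\pi_{1},\log\pi_2=\pm\tfrac12\varrho^2\sin2\psi-\tfrac14\varrho^4\sin4\psi+O(\varrho^6).$$

Since $q_1-q_2=2\varrho^2\cos2\psi$ and $q_1+q_2=1+2\varrho^2$, it follows that

$$\sum_iq_i\frac{\partial\log\pi_i}{\partial\psi}=2\varrho^4\cos^22\psi-\varrho^4\cos4\psi+O(\varrho^6)=\varrho^4+O(\varrho^6).\tag{25}$$

Fix $\varrho_0\in(0,1/8]$ such that (25) is positive for $0<\varrho\le2\varrho_0$. For a large $N$, let

$$W=1+N(\|u\|^2-\varrho_0^2)^2,\qquad P_i=W\pi_i,\qquad f=-y_1P_1-y_2P_2.$$

Then $\max_Xf=0$. Let $\mathcal A$ be the annulus $\big|\|u\|^2-\varrho_0^2\big|\le N^{-1/2}$.

*The iteration.* For $y>0$, put $V=-f$, $\lambda_i=y_iP_i/V$, and $v=\sum_i\lambda_i\nabla\log P_i(u)$. The reduced gradient of block $i$ is $(Va_i,\ Va_i',\ -P_i+O(V))$, where

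$$a_i=\lambda_i-(\tfrac12-u_i)v_i,\qquad a_i'=\lambda_i+(\tfrac12+u_i)v_i.$$

Note that

$$(\tfrac12+u_i)a_i+(\tfrac12-u_i)a_i'=\lambda_i.\tag{26}$$

When $V$ is small, one iteration with $\omega=\alpha V$ is feasible and takes the form

$$u_i\mapsto u_i+\omega U_i,\qquad y_i\mapsto(1-\omega\varphi_i)y_i,$$

where

$$U_i=(\tfrac12-u_i)a_i^+-(\tfrac12+u_i)(a_i')^+,\qquad\varphi_i=a_i^++(a_i')^+.$$

Both $U$ and $\varphi$ are Lipschitz functions of $(u,\lambda)$ on the compact set where $u\in\mathcal A$, $\lambda\ge0$, and $\lambda_1+\lambda_2=1$. By (26), $\varphi_i\ge\lambda_i$.

*Invariance.* Deleting $\lambda_i$ from $a_i$ and $a_i'$ changes $U_i$ by at most 1 and leaves $(\frac12-u_i)^2v_i^--(\frac12+u_i)^2v_i^+$. On the outer and inner boundary circles of $\mathcal A$ we have $v=\pm2\sqrt N\,u+O(1)$, respectively, with $O(1)$ independent of $N$. On these circles, therefore,

$$\pm u^TU\le-\sqrt N\,\|u\|^2/8+O(1).$$

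Fix $N$ so large that $U$ points strictly into $\mathcal A$ for all $\lambda$, and $\varrho_0/2\le\|u\|\le2\varrho_0$ on $\mathcal A$.

Start with $u^0$ in the interior of $\mathcal A$ and $y^0>0$ small. By induction, $y^k$ is positive and decreasing, $\omega_k$ is small, and $u^k\in\mathcal A$. Since $y_i^{k+1}\le(1-\underline\alpha\,y_i^kP_i(u^k))y_i^k$, we have $y^k\to0$. Thus $f(x^k)\to0$ and $\omega_k\to0$. Also $\sum_k\omega_k=\infty$, because $\varphi$ is bounded.

*Nonconvergence.* Suppose that $U=0$ at some $(u,\lambda)$. By (26), $a_i$ and $a_i'$ are then nonnegative, and $(a_i,a_i')=\varphi_i(\frac12+u_i,\frac12-u_i)$. Using (26) again, together with $a_i'-a_i=v_i$, we get

$$\varphi_i=\lambda_i/q_i,\qquad v_i=-2u_i\varphi_i.\tag{27}$$

If also $\varphi_1=\varphi_2$, then $\lambda$ is proportional to $q$ and $v$ is parallel to $u$. As $W$ is radial, this makes the sum (25) vanish. So $U$ and $\varphi_1-\varphi_2$ have no common zero.

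Now suppose that $u^k\to\bar u$. Then $U^k\to0$. Indeed, $(u,\lambda)$ moves by $O(\omega_k)$ in iteration $k$. So if $\|U^k\|\ge\epsilon$ for some large $k$, then $U$ stays within $\epsilon/2$ of $U^k$ while the $\omega_i$ add up to $c\epsilon$. During this time $u$ moves by at least $c\epsilon^2/2$, which can happen only finitely often.

By (27) and compactness, $\varphi_i^k-\lambda_i^k/\bar q_i\to0$, where $\bar q_i=q_i(\bar u)$. The change in $\log(y_1/y_2)$ in iteration $k$ is therefore

$$-\omega_k\left(\lambda_1^k/\bar q_1-\lambda_2^k/\bar q_2+o(1)\right).$$

Here $\lambda_1/\lambda_2=(y_1/y_2)(P_1/P_2)$, and $P_1/P_2$ converges. Thus, for large $k$, whenever $\lambda_1/\lambda_2$ lies outside a given neighborhood of $\bar q_1/\bar q_2$, the quantity $\log(y_1/y_2)$ moves by at least $c\omega_k$ in the restoring direction. Since $\omega_k\to0$ and $\sum_k\omega_k=\infty$, we conclude that $\lambda_1^k/\lambda_2^k\to\bar q_1/\bar q_2$. The limit of $(u^k,\lambda^k)$ is then a common zero of $U$ and $\varphi_1-\varphi_2$, a contradiction. ■

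## 7 Degenerate constraints

We return to the general problem (1). With $D=\mathrm{diag}(x)$, the direction of [22, Section 2.2] with $\theta=1$ is given by

$$E=DA^T(ADA^T)^{-1},\qquad r=\nabla f(x)-A^TE^T\nabla f(x),\qquad p=r^+,\qquad d=p-EAp.\tag{28}$$

The Armijo rule of [22] backtracks by a constant factor, starting from $s$ times the largest feasible stepsize, until $f(x+\alpha d)\ge f(x)+\sigma\alpha\|p\|^2$. The method stops if $p=0$.

In [22], nondegeneracy is used to keep the largest feasible stepsize away from zero. We show instead that the total weight of the vanishing components cannot collapse.

**Theorem 4** *Suppose that $f$ is continuously differentiable, $A$ has full row rank, and one of the constraints $Ax=b$ is $e^Tx=1$. Let $\{x^k\}$ be generated by (3), (28) and the Armijo rule with $s<1$, starting from $0<x^0\in X$. Then the method stops at a stationary point, or every cluster point of $\{x^k\}$ is stationary.*

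**Proof.** Since $s<1$, all iterates are positive. The matrix $E$ is bounded uniformly over positive diagonal $D$ [21]. Hence $p$ is bounded and $\|d\|\le C\|p\|$.

We have $ADr=0$, which gives $x^Tr=0$ and $\nabla f(x)^Td=\|p\|^2$. Therefore

$$\max_{x'\in X}\nabla f(x)^T(x'-x)=\max_{x'\in X}r^Tx'\le\|p\|.$$

In particular, $p=0$ implies stationarity.

Suppose that $\bar x$ is a nonstationary cluster point. The left side above is continuous, so $\|p\|\ge\epsilon>0$ at all positive feasible points in a ball around $\bar x$. While $x^k$ is in this ball,

$$f(x^{k+1})-f(x^k)\ge c\left(\alpha_k+\|x^{k+1}-x^k\|\right).$$

Since $\{f(x^k)\}$ converges, the iterates eventually remain in the ball. Hence $x^k\to\bar x$ and $\sum_k\alpha_k<\infty$.

Let $N=\{j\mid\bar x_j=0\}$, and let $B$ be its complement. If $N=\emptyset$, the trial stepsizes are bounded away from zero. By the uniform continuity of $\nabla f$, so are the $\alpha_k$, a contradiction.

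Now let $N\ne\emptyset$. Write $d=p-Dy$ with $y=A^T(ADA^T)^{-1}Ap$. The vector $Dy=EAp$ is bounded, so $y_B$ is bounded near $\bar x$. By Hoffman's bound [14], there is $\hat x\in X$ with $\hat x_N=0$ and $\|x-\hat x\|\le C\,e^Tx_N$. Since $y$ lies in the range of $A^T$, we have $y^T(x-\hat x)=0$. Thus

$$x_N^Ty_N=y_B^T(\hat x-x)_B\le C\,e^Tx_N.$$

As $p\ge0$, it follows that $e^Tx_N^{k+1}\ge(1-C\alpha_k)\,e^Tx_N^k$ for large $k$. Because $x_N^k>0$ and $\sum_k\alpha_k<\infty$, the sequence $e^Tx_N^k$ is bounded away from zero. This contradicts $x_N^k\to0$. ■

## 8 Conclusions and Future Directions

On the simplex, under the stepsize conditions (5), the SPRG iterates converge for every analytic objective. When they approach the boundary of their face, the error has exact order $1/k$. The slow decay of the vanishing components acts as a regularizer, and in the concave setting of Theorem 2 it selects the least-norm solution. Convergence can fail with unbounded stepsizes or with a second simplex.

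Several questions remain. Our results do not cover exact line search, or the ordinary Armijo test with a large cap on the stepsize. Do the iterates converge under these rules? Does least-norm selection hold for concave objectives on a product of simplices, as in traffic assignment? Is there an analogue of Theorem 1 on the set of positive semidefinite matrices of unit trace, where curves approaching a limit from below need not be monotone?
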